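\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calP}{\mathcal P}
\newcommand{\calE}{\mathcal E}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\relint}{\mathrm{relint}}
\newcommand{\bigO}{\widetilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}

\title{Learning Stationary Policies in Communicating Average-Reward CMDPs:\\
Stable Realization and Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

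\begin{abstract}
We determine how many samples are needed to find an $\eps$-optimal and $\eps$-feasible stationary policy in an average-reward constrained Markov decision process (CMDP) with $S$ states, $A$ actions, one constraint and diameter $D$. The paper has two parts. First, we prove a stable version of the fact that relative interior points of the occupation polytope are realized by stationary policies. If a trajectory crosses every cut of the state space often enough, then the stationary policy that copies its action frequencies has the same state--action frequencies up to a constant factor. Second, we use this to show that the minimax sample complexity is
\[
\widetilde\Theta\left(\frac{SAD}{\eps^2}+\frac{D\min\{S,D\}}{\eps^3}\right)
\]
for $\eps\le S^{-2}$. The upper bound uses a single trajectory and no mixing or Slater assumption, and the lower bound holds even with a generative model. Thus one constraint raises the exponent of $1/\eps$ from two to three, unlike in discounted problems. The exponent remains three for mixtures of stationary policies. It returns to two, under the Slater condition, if the policy may keep a finite counter.
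\end{abstract}

\section{Introduction}
Many control systems have to earn reward while meeting a standing requirement, such as a level of service or a limit on energy use. Constrained Markov decision processes (CMDPs) are the standard model for such tasks \citep{altman}. When the system runs indefinitely, both the objective and the requirement are long-run averages. A basic statistical question is then how many observed transitions it takes to find a stationary policy that is within $\eps$ of the optimal reward and within $\eps$ of the requirement.

Two neighboring questions have been answered. For unconstrained average-reward MDPs with $S$ states, $A$ actions and diameter $D$, the sample complexity with a generative model is $\widetilde\Theta(SAD/\eps^2)$ \citep{wwy,zc}. For discounted MDPs, a constraint that may be violated by $\eps$ does not increase the sample complexity \citep{vaswani}. These results suggest that $SAD/\eps^2$ is also the rate for average-reward CMDPs.

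The best available result, however, depends on a different structural parameter. \citet{wei} obtained $\bigO(SA(B+H)/\eps^2)$, where $B$ bounds transient times and $H$ is a uniform bound on the bias spans of the reward and of the constraint. Without constraints, the relevant span is at most $D$. With a constraint, this is true only for the Lagrangian combination of the two functions, and $H$ can be arbitrarily large at a fixed diameter. The sample complexity of CMDPs of bounded diameter has therefore remained open. For stationary policies we know of no earlier upper bound in terms of $S$, $A$ and $D$ alone, and of no lower bound growing faster than $\eps^{-2}$.

One obstacle is geometric. Stationary policies do not fill the polytope of occupation measures, and the constrained optimum may be one of the missing points. \citet{yu}, building on a remark of \citet{mt}, showed that only boundary points are missing. They proved strong duality by moving the optimum slightly into the relative interior. Their argument uses the exact transition kernel, and near a missing point a small error in the kernel can change the occupation measure by a constant. We make their argument robust to sampling error and determine what it costs. Our results are the following.
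\begin{itemize}
\item We prove that the realization of interior points by stationary policies is stable (Theorem~\ref{thm:stable}). A vector of visit counts need not satisfy the balance equations exactly. It is enough that it satisfies them up to sampling noise and sends sufficient flow across every cut. The guarantee is multiplicative, and it applies to counts produced by any adaptive algorithm.

\item We give a single-trajectory algorithm that returns a stationary policy after
$\bigO(SAD/\eps^2+D\min\{S,D\}/\eps^3)$ steps when $\eps\le S^{-2}$ (Theorem~\ref{thm:upper}). We show that the cubic term is necessary, including its dependence on $S$ and $D$, and that even mixtures of stationary policies require $\Omega(D/\eps^3)$ samples (Theorem~\ref{thm:lower}). In particular, the span parameter of \citet{wei} cannot be replaced by the diameter for either kind of output. In contrast, a policy with a finite counter can be learned at the unconstrained rate when the Slater constant is bounded below (Proposition~\ref{prop:counter}).
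\end{itemize}
Appendix~\ref{app:related} reviews other related work and the origins of our tools.

\section{Preliminaries}

\paragraph{Average-reward CMDP}
A CMDP is a tuple $(\calS,\calA,P,r,g,b)$ with $S=|\calS|\ge2$ states, $A=|\calA|$ actions, transition kernel $P$, functions $r,g:\calS\times\calA\to[0,1]$ and threshold $b\in[0,1]$. Fix an initial state $s_1$. For a stationary randomized policy $\pi$, let $P_\pi$ be its transition matrix and let $q^\pi(s,a)$ be the limiting expected frequency of $(s,a)$ from $s_1$. The gains are $J_r^\pi=r^\top q^\pi$ and $J_g^\pi=g^\top q^\pi$. We assume throughout that the following problem is feasible:
\begin{equation}\label{eq:cmdp}
J^*=\sup_{\pi\ \mathrm{stationary}}\ J_r^\pi\quad\text{s.t.}\quad J_g^\pi\ge b.\tag{CMDP}
\end{equation}
We call $\gamma>0$ a \emph{Slater constant} if $J_g^\pi\ge b+\gamma$ for some stationary $\pi$. We write $\spn(v)=\max v-\min v$, $Pv(s,a)=\sum_yP(y|s,a)v(y)$ and $x_+=\max\{x,0\}$.

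\paragraph{Communicating setting}
We assume that the diameter is at most $D$. That is, from any state, any other state can be reached in expected time at most $D$ under some policy. Put $m=\min\{S,D\}$. The occupation polytope is
\[
\calP=\Big\{q\ge0:\ \sum_{s,a}q(s,a)=1,\quad \sum_aq(y,a)=\sum_{s,a}q(s,a)P(y|s,a)\ \ \forall y\Big\}.
\]
\begin{lemma}[\citealp{yu}, Lemmas 1 and 3, and Theorem 1 with its proof]\label{lem:yu}
Every $q^\pi$ lies in $\calP$, and every point of $\relint(\calP)$ equals $q^\pi$ for some stationary $\pi$. Moreover,
\[
J^*=\max\{r^\top q:q\in\calP,\ g^\top q\ge b\}=\max_{q\in\calP}\ r^\top q+\lambda^*(g^\top q-b)
\]
for some $\lambda^*\ge0$, and $\lambda^*\le1/\gamma$ for every Slater constant $\gamma$.
\end{lemma}

\paragraph{Learning problem}
The learner knows $r,g,b,s_1$ and $D$, but not $P$. With a \emph{generative model}, it may draw a sample from $P(\cdot|s,a)$ at any adaptively chosen pair. On a \emph{single trajectory}, it chooses only the action at the current state. It must return an \emph{$\eps$-solution}, meaning a policy with
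\[
J_r^\pi\ge J^*-\eps\qquad\text{and}\qquad J_g^\pi\ge b-\eps.
\]
A \emph{mixture} draws one stationary policy at time zero and follows it forever. Its gains are the averages of the gains of its components. The notation $\bigO$ hides powers of $\log(2SAD/(\eps\delta))$, where $\delta$ is the failure probability.

\section{Stable realization}\label{sec:stable}

This section gives a condition under which a vector of visit counts is nearly the occupation measure of a stationary policy. For $N\in\bbR_+^{\calS\times\calA}$, put $N(s)=\sum_aN(s,a)$ and $|N|=\sum_sN(s)$. Define the policy, the flow and the imbalance of $N$ by
\begin{gather*}
\pi_N(a|s)=\frac{N(s,a)}{N(s)},\qquad W_N(x,y)=\sum_aN(x,a)P(y|x,a),\\
G_N(v)=\sum_{s,a}N(s,a)\big[v(s)-\log Pe^v(s,a)\big].
\end{gather*}
For $\Lambda\ge0$ and $\kappa>0$, we call $N$ \emph{$(\Lambda,\kappa)$-regular} if
\begin{enumerate}
\item $G_N(v)\le\Lambda$ whenever $\spn(v)\le1$, and
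\item $\sum_{x\in U,\,y\notin U}W_N(x,y)\ge\kappa$ whenever $\varnothing\ne U\subsetneq\calS$.
\end{enumerate}
Both conditions are linear in $N$, so the $(\Lambda,\kappa)$-regular vectors form a convex set.

\begin{theorem}\label{thm:stable}
Let $N$ be $(\Lambda,\kappa)$-regular with $\kappa\ge2S\Lambda$, and put $\theta=\sqrt{8S\Lambda/\kappa}\le2$. Then $P_{\pi_N}$ is irreducible, and for all $(s,a)$,
\[
e^{-\theta}\,\frac{N(s,a)}{|N|}\ \le\ q^{\pi_N}(s,a)\ \le\ e^{\theta}\,\frac{N(s,a)}{|N|}.
\]
\end{theorem}

For communicating MDPs, the relative interior statement in Lemma~\ref{lem:yu} is the case $\Lambda=0$. Indeed, Jensen's inequality gives $G_q\le0$ for $q\in\calP$. A relative interior point has full support, so it sends positive flow across each cut. The theorem then applies with $\theta=0$. One can read $\kappa$ as the depth of $N$ in the interior and $\Lambda$ as its distance from balance.

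\subsection{Challenges and techniques: stable realization}
Consider a trajectory that spends half of its time in each of two regions and moves between them only a few times. Its frequencies satisfy the balance equations up to a tiny error. Yet the time that $\pi_N$ spends in each region is determined by the ratio of two tiny crossing rates, and this ratio can be far from one. The error in the balance equations must therefore be measured against the flow across cuts.

The functional $G_N$, which comes from \citet{dv}, does this. Let $\mu$ be the stationary distribution of $\pi_N$ and take $v(s)=\frac12\log(N(s)/\mu(s))$. Then $G_N(v)$ dominates a weighted sum of squared increments of $v$, and the cut condition bounds this sum below by a multiple of $\spn(v)^2$. On the other hand, up to a boundary term, $G_N(v)$ is the logarithm of a martingale for each fixed $v$. So $\Lambda$ grows only logarithmically with the length of the trajectory.

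\begin{lemma}\label{lem:conc}
Let actions be chosen by any adaptive rule. Fix an integer $\bar T\ge1$ and $\delta'\in(0,1)$, and put $\Lambda=S\log(\bar T+1)+\log(2/\delta')+6$. With probability at least $1-\delta'$, the following holds for all $T\le\bar T$ and $k\ge8S\Lambda$. If the first $T$ steps leave every set $\varnothing\ne U\subsetneq\calS$ at least $k$ times, then their count vector $N$ is $(\Lambda,k/4)$-regular, and for every $h:\calS\to\bbR$,
\begin{equation}\label{eq:compare}
\sum_{t=1}^T\big(h(s_{t+1})-h(s_t)\big)^2\le3\,\calE_N(h),\qquad\text{where }\ \calE_N(h)=\sum_{x,y}W_N(x,y)\big(h(y)-h(x)\big)^2.
\end{equation}
\end{lemma}

\paragraph{Discussion on several constraints}
Theorem~\ref{thm:stable} does not involve $r$ or $g$. Suppose that an online algorithm runs for $n$ steps, with regret and all cumulative violations at most $\eps n$, for any number of constraints. Append $\bigO(S^2/\eps^2)$ round trips to each state, so that $\theta\le\eps$. By Lemma~\ref{lem:ssp}, these take at most $\eps n$ steps once $n$ is of order $S^3D/\eps^3+S^3AD/\eps$, up to logarithms. Then $\pi_N$ is $O(\eps)$-optimal and violates each constraint by $O(\eps)$. The next section finds the exact coefficient of $\eps^{-3}$, up to logarithms, for one constraint.

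\section{Optimal sample complexity for communicating CMDPs}\label{sec:main}
We now present the algorithm and the lower bounds. Both reflect the cost of moving into the interior of $\calP$.

\paragraph{Lagrangian gaps}
For $\lambda\in[0,1]$, let $f_\lambda=(1-\lambda)r+\lambda g$ and $\rho_\lambda=\max_{q\in\calP}f_\lambda^\top q$. The Bellman equation (Lemma~\ref{lem:bellman}) provides $v_\lambda:\calS\to[0,D]$ such that
\[
\Delta_\lambda(s,a)=\rho_\lambda+v_\lambda(s)-f_\lambda(s,a)-Pv_\lambda(s,a)\ge0.
\]
The balance equations and Lemma~\ref{lem:yu} give, for every $q\in\calP$,
\begin{equation}\label{eq:gap}
\rho_\lambda-f_\lambda^\top q=\Delta_\lambda^\top q,\qquad \rho_\lambda\ge(1-\lambda)J^*+\lambda b.
\end{equation}

\subsection{Challenges and techniques: sample complexity}
The source of the cubic term can be seen on a path with $m$ edges, each of which takes time $D/m$ to cross. Suppose that the optimum divides its time between the two ends. A near-optimal policy spends only an $O(\eps)$ fraction of its time on the path. A stationary policy cannot remember its direction of travel, so it diffuses, and it completes a crossing only once in about $Dm/\eps$ steps. A spontaneous jump between the ends with probability $\eps/(Dm)$ then matters as much as the deliberate crossings. This probability must be learned to relative accuracy $\eps$, which takes $Dm/\eps^3$ samples.

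To match this rate, we cannot afford $\theta\approx\eps$ in Theorem~\ref{thm:stable}. We use it only with $\theta\le2$. Since $\Delta_\lambda\ge0$, a constant factor in the occupation measure costs only a constant factor in the Lagrangian gap. This yields a path of stationary policies, each nearly optimal for some $f_\lambda$. It remains to find a point of the path where $J_g$ is close to $b$, and we do so by bisection.

\subsection{Proposed algorithm}
Algorithm~\ref{alg:main} uses two known subroutines: the regret minimizer of \citet{zzc} (Lemma~\ref{lem:regret}) and the shortest path learner of \citet{ebssp} (Lemma~\ref{lem:ssp}). Let $M=\lceil C_1\eps^{-1}\log^{c_1}(2SAD/(\eps\delta))\rceil$ for sufficiently large absolute constants $c_1$ and $C_1$, and set
\begin{equation}\label{eq:param}
\begin{gathered}
\xi=\frac1M,\qquad n=\left\lceil\frac{Dm}{\xi^3}+\frac{SAD}{\xi^2}+\frac{S^2D}{\xi^2}+\frac{S^3AD}{\xi}\right\rceil,\qquad\delta'=\frac{\delta}{n^2},\\
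\Lambda=S\log(2n+1)+\log(2/\delta')+6,\qquad k=\left\lceil8S\Lambda+\frac{\xi n}{SD}\right\rceil.
\end{gathered}
\end{equation}
Each subroutine is run with failure probability $\delta'$. If a call of \textsc{Collect} is unfinished after $2n$ steps, the algorithm stops and returns an arbitrary policy.

For $j\in\{0,\dots,M\}$, let $N^j$ be the output of $\textsc{Collect}(j\xi)$. It is computed when first needed and then stored. Interpolating between these vectors defines a policy $\pi^u$ for every $u\in[0,M]$:
\[
N^{j+w}=(1-w)N^j+wN^{j+1}\quad(0<w<1),\qquad \pi^u=\pi_{N^u}.
\]

\begin{algorithm}[t]
\caption{Lagrangian bisection with round trips}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Collect}{$\lambda$}
\State Run the regret minimizer with reward $f_\lambda$ for $n$ steps; let $n_x$ count its visits to $x$
\State Travel to $s_1$
\State For each $x\ne s_1$, make $k_x=k+\lceil\xi n_x/D\rceil$ round trips $s_1\to x\to s_1$\label{line:trips}
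\State \Return the state--action counts of all steps in this call
\EndProcedure
\Procedure{Evaluate}{$u$}
\State Run $\pi^u$ for $\lceil8\log(1/\delta')\rceil$ consecutive blocks of $n$ steps
\State \Return the median of the block averages of $g$
\EndProcedure
\State \textbf{if} $\textsc{Evaluate}(0)\ge b-\eps/2$ \textbf{then return} $\pi^0$\label{line:first}
\State $u_-\gets0$, $u_+\gets M$
\While{$u_+-u_->1/n$}
\State $u\gets\lfloor n(u_-+u_+)/2\rfloor/n$
\State \textbf{if} $\textsc{Evaluate}(u)\ge b-\eps/2$ \textbf{then} $u_+\gets u$ \textbf{else} $u_-\gets u$
\EndWhile
\State \Return $\pi^{u_+}$
\end{algorithmic}
\end{algorithm}

\paragraph{Round trips (Line~\ref{line:trips})}
This step moves the counts into the interior, using an $\bigO(\xi)$ fraction of the time. The first $k$ trips to each state supply the cut condition. The other trips are allotted in proportion to $n_x$, so that frequently visited states are well connected to $s_1$. They keep the variance of \textsc{Evaluate} small.

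\begin{theorem}\label{thm:upper}
Let $\eps,\delta\in(0,1)$, and let the CMDP be feasible with diameter at most $D$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a stationary $\eps$-solution whose Markov chain is irreducible. It uses a single trajectory of length
\[
\bigO\left(\frac{D\min\{S,D\}}{\eps^3}+\frac{SAD}{\eps^2}+\frac{S^2D}{\eps^2}+\frac{S^3AD}{\eps}\right).
\]
For $\eps\le S^{-2}$, the last two terms are dominated by the first two.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $S\ge3$, $D\ge2$, $\eps\le1/200$ and $\delta\le1/4$. Consider the CMDPs with at most $S$ states, two actions, diameter at most $D$ and Slater constant $1/4$. Suppose that an algorithm with a generative model returns an $\eps$-solution with probability at least $1-\delta$ on each of them. Then on one of them its expected number of samples is at least
\begin{enumerate}
\item $10^{-7}\,D\min\{S,D\}\,\eps^{-3}\log\frac1{2.4\delta}$, if it returns stationary policies;
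\item $10^{-7}\,D\,\eps^{-3}\log\frac1{2.4\delta}$, if it returns mixtures.
\end{enumerate}
\end{theorem}

\paragraph{Comparisons with prior works}
The term $SAD/\eps^2$ is necessary already for $b=0$. This is Theorem~4 of \citet{wwy}, which applies when $S$, $A$, $D$, $D/\log_AS$, $1/\eps$ and $1/\delta$ exceed absolute constants. In that range, and for $\eps\le S^{-2}$, Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give the minimax rate for stationary policies, up to logarithms, under both access models.

Theorem~\ref{thm:lower} is consistent with the upper bound of \citet{wei}, because their parameter $H$ is at least of order $D/\eps$ on our instances. Theorem~\ref{thm:upper} needs no bound on $H$. It also does not require the supremum in \eqref{eq:cmdp} to be attained, which the regret bound of \citet{yu} assumes.

\subsection{Outline of analysis}
Let $L=\log(n/\delta)$. We write $x\lesssim y$ if $x\le CL^cy$ for absolute constants $C$ and $c$ that do not depend on $C_1$ or $c_1$. These last two constants are chosen at the end, so that every quantity shown to be $\lesssim\xi$ is at most $\eps/8$. This is possible because $L=O(\log(SADM/\delta))$. Put $\tau=Dm/\xi+\xi S^2D$. The choice of $n$ ensures that
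\begin{equation}\label{eq:n}
\sqrt{SADn}\le\xi n,\qquad S^3AD\le\xi n,\qquad S^2D/\xi\le\xi n,\qquad \tau\le\xi^2n.
\end{equation}

\paragraph{Step 1: Properties of the counts}
The next lemma lists three properties of the collected counts. Each is preserved by convex combinations.

\begin{lemma}\label{lem:collect}
Conditionally on the past, with probability at least $1-(S+4)\delta'$, the vector $N=N^j$ satisfies:
\begin{enumerate}
\item[(P1)] $n\le|N|\le2n$, and $N$ is $(\Lambda,k/4)$-regular;
\item[(P2)] $\Delta_\lambda^\top N\lesssim\xi n$ for $\lambda\in\{(j-1)\xi,\,j\xi\}\cap[0,1]$;
\item[(P3)] $\sum_xN(x)|h(x)-h(s_1)|\lesssim\sqrt{\tau n\,\calE_N(h)}$ for every $h:\calS\to\bbR$.
\end{enumerate}
\end{lemma}

\paragraph{Step 2: Properties of the policies}
Theorem~\ref{thm:stable} transfers these properties from $N^u$ to the true occupation measure of $\pi^u$. Property (P2) gives Lagrangian optimality, and (P3) bounds the asymptotic variance of $g$ by $\bigO(\tau)$.

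\begin{lemma}\label{lem:policy}
There is a deterministic $\zeta\lesssim\xi$ such that the following statements hold whenever the count vectors involved satisfy (P1)--(P3).
\begin{enumerate}
\item $(1-\lambda)(J_r^{\pi^u}-J^*)+\lambda(J_g^{\pi^u}-b)\ge-\zeta$ for $\lambda=\lfloor u\rfloor\xi$.
\item $|\textsc{Evaluate}(u)-J_g^{\pi^u}|\le\zeta$ with conditional probability at least $1-\delta'$.
\item $|J_g^{\pi^u}-J_g^{\pi^{u'}}|\le\zeta$ if $u$ and $u'$ are consecutive multiples of $1/n$.
\end{enumerate}
\end{lemma}

By the last two statements, bisection ends at a policy whose constraint value is slightly below $b$. The first statement then forces its reward to be at least $J^*-\zeta$. Aiming below $b$ is what removes the need for a Slater condition.

\section{Conclusion}
We showed that the realization of interior occupation measures by stationary policies survives sampling noise. This gave the minimax sample complexity of learning a stationary policy in a communicating CMDP, which is cubic in $1/\eps$. Three questions remain. For mixtures, our upper and lower bounds on the cubic term differ by a factor $\min\{S,D\}$. For stationary policies, we have matched the bounds only when $\eps\le S^{-2}$. Finally, bisection uses the fact that there is one constraint, and we have not determined the optimal coefficient of $\eps^{-3}$ for several.

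\appendix

\section{Related work}\label{app:related}

\paragraph{Average-reward CMDPs}
\citet{cjl}, \citet{ghosh} and \citet{yu} bound regret and cumulative violation without ergodicity. Such bounds allow errors at different times to cancel, so they do not single out a good stationary policy. The policy gradient method of \citet{bai} works with stationary policies but assumes ergodicity. From \citet{yu} we take the move into the relative interior and the use of the Bellman inequality for a Lagrangian reward. Our first hard instance extends their two-state example, which goes back to \citet{mt}. Randomizing between neighboring Lagrangian solutions is due to \citet{br}. Keeping the multiplier in the state, as in Proposition~\ref{prop:counter}, follows \citet{cf}.

\paragraph{Average-reward unconstrained MDPs}
\citet{tdk} explain why returning one of the policies played by a regret minimizer need not give a good gain. They, \citet{lra} and \citet{tw} study policy identification from a single trajectory without constraints.

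\paragraph{Markov chains}
Testing the Donsker--Varadhan functional with the square root of a density is classical, and so is the path argument behind (P3) \citep{ds}. For a known undirected graph, \citet{oz} showed that an $\eps$ change in the target distribution permits a relaxation time of order $\mathrm{diam}^2/\eps$. The term $Dm/\xi$ in our $\tau$ is an analogue of this for an unknown controlled chain.

\section{Additional discussions}

\paragraph{Policies with a counter}
The cubic term disappears if the returned policy can react to the constraint values that it observes. The following result applies in particular to the class in Theorem~\ref{thm:lower}.

\begin{proposition}\label{prop:counter}
Suppose that a Slater constant $\gamma$ is known. Then $SAD/(\gamma\eps)^2$ samples from a generative model, up to logarithmic factors, suffice to find with probability $1-\delta$ an $\eps$-solution that depends only on the current state and a counter with $O(1/(\gamma\eps))$ values.
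\end{proposition}
\begin{proof}
Let $B=2/\gamma$, $K=\lceil B/\eps\rceil$, $\eta=\eps/(20(1+B))$ and $\alpha=1-\eta/D$. For $0\le j\le K$, put $\lambda_j=Bj/K$ and
\[
F_j=\frac12+\frac{r+\lambda_jg}{2(1+B)}\in[1/2,1].
\]
Let $\bar\rho_j$ be the optimal gain of $F_j$.

We apply Lemma~\ref{lem:zc} to each $F_j$ with discount $\alpha$ and accuracy $D$. To meet its hypotheses, append a transient state with reward $0$ that moves to $s_1$ with probability $1/(2D)$ and otherwise stays. Its bias lies $2D\bar\rho_j$ below that of $s_1$, so the optimal bias span is in $[D,3D]$. The values of the original states are unchanged. Using the same $\bigO(D/\eta^2)$ samples per pair for all $j$, and a union bound, we obtain policies $\pi_j$ whose discounted values $V_j$ are within $D$ of optimal. By Lemma~\ref{lem:bellman}, $w_j=V_j-\bar\rho_j/(1-\alpha)$ takes values in $[-2D,D]$. Under $\pi_j$ we therefore have
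\begin{equation}\label{eq:sub}
F_j+Pw_j-w_j=(1-\alpha)PV_j\ge\bar\rho_j-2\eta.
\end{equation}

The policy plays $\pi_j$ when the counter is $j$. After playing $(s,a)$, it moves the counter with probability $(\eta/D)|g(s,a)-b|$. The move is up by one if $g(s,a)<b$ and down by one otherwise, truncated to $\{0,\dots,K\}$. Take expectations under the limiting frequencies of $(s,a,j)$, which are stationary.

The expected one-step change of $w_j(s)$ is zero, and moves of the counter contribute at most $3\eta$ to it in absolute value. So \eqref{eq:sub} gives $\bbE F_j\ge\bbE\bar\rho_j-5\eta$. Rescaling and using weak duality, we get
\[
\bbE[r+\lambda_j(g-b)]\ge J^*-\eps/2.
\]
For $i\in\{0,K\}$, the conditional drift of $(j-i)^2$ is at most $(\eta/D)\,[2(j-i)(b-g)+1]$. The mean drift is zero, so $\bbE[(\lambda_j-\lambda_i)(g-b)]\le B/(2K)\le\eps/2$. Hence
\[
J_r+\lambda_i(J_g-b)\ge J^*-\eps.
\]
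The case $i=0$ is the reward bound. The marginal law of $(s,a)$ lies in $\calP$, so $J_r+\lambda^*(J_g-b)\le J^*$ by Lemma~\ref{lem:yu}. With $i=K$ this gives $(B-\lambda^*)(b-J_g)\le\eps$, and $B-\lambda^*\ge1/\gamma\ge1$.
\end{proof}

\paragraph{Regret without cancellation}
In episodic CMDPs, the sums of the positive parts of the errors can be kept to $\bigO(\sqrt T)$ \citep{efroni,stradi}. The analogue for stationary policies in communicating CMDPs is false.

\begin{corollary}
Let $S\ge3$, $D\ge2$ and $T\ge Dm$. Suppose that an online algorithm selects a stationary policy $\pi_t$ at each step. Then on some CMDP in the class of Theorem~\ref{thm:lower},
\[
\bbE\sum_{t=1}^T\max\{J^*-J_r^{\pi_t},\ b-J_g^{\pi_t},\ 0\}=\Omega\big((Dm)^{1/3}T^{2/3}\big).
\]
\end{corollary}
\begin{proof}
Let $\eps=10^{-3}(Dm/T)^{1/3}$. Suppose that the expectation is at most $\eps T/4$ on the whole class. By Markov's inequality, $\pi_t$ at a uniformly random $t$ is then an $\eps$-solution with probability at least $3/4$. Theorem~\ref{thm:lower} gives $T\ge100\,T\log(5/3)$, a contradiction.
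\end{proof}

\paragraph{Knowledge of the diameter}
If $D$ is unknown, it can first be estimated within a constant factor in $\bigO(D^3S^2A)$ steps \citep{gosprl}. This adds a term that does not depend on $\eps$.

\section{Missing proofs for Section~\ref{sec:stable}}

We begin with a consequence of the cut condition.

\begin{lemma}\label{lem:cut}
If $\sum_{x\in U,y\notin U}W_N(x,y)\ge\kappa$ for all $\varnothing\ne U\subsetneq\calS$, then for every $h:\calS\to\bbR$,
\[
\calE_N(h)\ \ge\ \sum_{x,y}W_N(x,y)\big(h(y)-h(x)\big)_+^2\ \ge\ \frac{\kappa}{S}\,\spn(h)^2.
\]
\end{lemma}
\begin{proof}
Order the states so that $h(x_1)\le\dots\le h(x_S)$, and let $d_j=h(x_{j+1})-h(x_j)$. For $i<l$ we have $(h(x_l)-h(x_i))^2\ge\sum_{i\le j<l}d_j^2$. After summation, the coefficient of $d_j^2$ is the flow out of $\{x_1,\dots,x_j\}$, which is at least $\kappa$. Finally, $\sum_jd_j^2\ge\spn(h)^2/S$ by the Cauchy--Schwarz inequality.
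\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}
The cut condition implies that $N(s)>0$ for all $s$ and that $Q=P_{\pi_N}$ is irreducible. Let $\mu$ be its stationary distribution. Write $W(x,y)=W_N(x,y)=N(x)Q(x,y)$, and put $v(s)=\frac12\log(N(s)/\mu(s))$ and $\sigma=\spn(v)$. Stationarity of $\mu$ gives
\begin{equation}\label{eq:mass}
\sum_{x,y}W(x,y)e^{2(v(y)-v(x))}=\sum_y\frac{N(y)}{\mu(y)}\sum_x\mu(x)Q(x,y)=|N|=\sum_{x,y}W(x,y).
\end{equation}
Using $-\log z\ge1-z$ and then \eqref{eq:mass}, we obtain
\begin{align*}
G_N(v)&=-\sum_{x,a}N(x,a)\log\sum_yP(y|x,a)e^{v(y)-v(x)}\\
&\ge\sum_{x,y}W(x,y)\big(1-e^{v(y)-v(x)}\big)
=\frac12\sum_{x,y}W(x,y)\big(e^{v(y)-v(x)}-1\big)^2\ \ge\ \frac{\kappa\sigma^2}{2S}.
\end{align*}
The last step uses $(e^z-1)^2\ge z_+^2$ and Lemma~\ref{lem:cut}.

The function $G_N$ is concave and $G_N(0)=0$. If $\sigma>1$, this gives $G_N(v)\le\sigma G_N(v/\sigma)\le\sigma\Lambda$, and so $\sigma\le2S\Lambda/\kappa\le1$, a contradiction. Thus $\sigma\le1$. Then $G_N(v)\le\Lambda$, which gives $2\sigma\le\theta$.

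The ratio $\mu(s)|N|/N(s)$ has mean one under the distribution $N(s)/|N|$, and its logarithm has span $2\sigma$. It therefore lies in $[e^{-\theta},e^\theta]$. The claim follows from $q^{\pi_N}(s,a)=\mu(s)N(s,a)/N(s)$.\qed

\subsection{Proof of Lemma~\ref{lem:conc}}
Fix $v$ in the grid $\{0,1/\bar T,\dots,1\}^\calS$. The product $\prod_{t\le T}e^{v(s_{t+1})}/Pe^v(s_t,a_t)$ is a nonnegative martingale with mean one. Next, let $X_t=(v(s_{t+1})-v(s_t))_+^2\in[0,1]$, and let $\bar X_t$ be its conditional mean given the history up to $a_t$. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_{t\le T}(X_t-2\bar X_t)$ is a supermartingale.

By Ville's inequality and a union bound, with probability at least $1-\delta'$ the logarithms of both processes are at most $\Lambda-6$, for all $T$ and all grid points. Now round an arbitrary $v\in[0,1]^\calS$ to the nearest grid point. For $T\le\bar T$, this changes the first logarithm by at most $1$ and the second by at most $6$. The first logarithm differs from $G_N(v)$ by a telescoping term of size at most $1$. Hence, for all $v\in[0,1]^\calS$, we have $G_N(v)\le\Lambda$ and
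\begin{equation}\label{eq:up}
\sum_{t\le T}\big(v(s_{t+1})-v(s_t)\big)_+^2\le2\sum_{x,y}W_N(x,y)\big(v(y)-v(x)\big)_+^2+\Lambda.
\end{equation}
Adding a constant to $v$ does not change $G_N(v)$, so the first regularity condition holds. For the second, let $v$ be the indicator of $\calS\setminus U$ in \eqref{eq:up}. The flow out of $U$ is then at least $(k-\Lambda)/2\ge k/4$.

For nonconstant $h$, apply \eqref{eq:up} to $v=(h-\min h)/\spn(h)$ and to $1-v$, and add the results. This bounds the left side of \eqref{eq:compare} by $2\calE_N(h)+2\Lambda\spn(h)^2$. Lemma~\ref{lem:cut} with $\kappa=k/4\ge2S\Lambda$ shows that $2\Lambda\spn(h)^2\le\calE_N(h)$.\qed

\section{Missing proofs for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:collect}}

\emph{Proof of (P1).}
A round trip to $x$ is a shortest path problem with unit costs on at most $2S$ states, where one extra bit records whether $x$ has been reached. Its optimal expected time is at most $2D$ from every state. Each trip ends where the next one starts, so no reset is needed. We apply Lemma~\ref{lem:ssp} once for each $x\ne s_1$, and once for the initial travel to $s_1$. Let $T_1$ be the total duration of this travel and all the trips. By \eqref{eq:param} and \eqref{eq:n}, with probability at least $1-S\delta'$,
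\begin{equation}\label{eq:trips}
\sum_xk_x\lesssim S^3+\frac{\xi n}{D}\lesssim\frac{\xi n}{D},\qquad T_1\lesssim D\sum_xk_x+S^3AD\lesssim\xi n.
\end{equation}
By the choice of $M$ we have $T_1\le n$, so $|N|=n+T_1\in[n,2n]$.

Given a cut, choose $x$ on the side that does not contain $s_1$. Each of the $k_x\ge k$ trips to $x$ crosses the cut in both directions. Lemma~\ref{lem:conc} with $\bar T=2n$ now gives regularity and \eqref{eq:compare}, except with probability $\delta'$.

\medskip\noindent\emph{Proof of (P2).}
By Lemma~\ref{lem:regret} and \eqref{eq:n}, the regret of the first $n$ steps for the reward $f_{j\xi}$ is $\lesssim\xi n$, except with probability $\delta'$. Both $f_\lambda$ and $\rho_\lambda$ are $1$-Lipschitz in $\lambda$, and each of the remaining $T_1$ steps adds at most one to the regret. Summing over the whole call, for both values of $\lambda$,
\begin{equation}\label{eq:reg}
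\sum_t\big(\rho_\lambda-f_\lambda(s_t,a_t)\big)\lesssim\xi n.
\end{equation}
Put $B=D/\xi$ and $\phi=B+v_\lambda\in[B,(1+\xi)B]$. Apply Ville's inequality to the martingale $\prod_t\phi(s_{t+1})/P\phi(s_t,a_t)$ and shift the index in the numerator. Except with probability $\delta'$ for each $\lambda$,
\[
\sum_t\log\frac{\phi(s_t)}{P\phi(s_t,a_t)}\le\log(1/\delta')+1.
\]
On the other hand, $\log z\ge1-1/z$ and $|\rho_\lambda-f_\lambda|\le1$ give
\[
B\log\frac{\phi(s)}{P\phi(s,a)}\ \ge\ \frac{B}{\phi(s)}\Big[\Delta_\lambda(s,a)-\big(\rho_\lambda-f_\lambda(s,a)\big)\Big]\ \ge\ \frac{\Delta_\lambda(s,a)}2-\big(\rho_\lambda-f_\lambda(s,a)\big)-\xi.
\]
We sum this along the call and use \eqref{eq:reg} and $B\le\xi n$. The result is $\Delta_\lambda^\top N\lesssim\xi n$.

\medskip\noindent\emph{Proof of (P3).}
Since $n_x\le Dk_x/\xi$ for $x\ne s_1$,
\begin{equation}\label{eq:split}
\sum_xN(x)|h(x)-h(s_1)|\le\frac D\xi\sum_{x\ne s_1}k_x|h(x)-h(s_1)|+T_1\spn(h).
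\end{equation}
Erase the loops from the return leg of each trip. This leaves a path from $x$ to $s_1$ with fewer than $S$ edges. Over all trips, these edges are distinct steps of the trajectory. By \eqref{eq:trips}, their total number is at most
\[
\min\Big\{S\sum_xk_x,\ T_1\Big\}\lesssim\frac{m\xi n}{D}.
\]
We telescope $h$ along the paths, and then use the Cauchy--Schwarz inequality and \eqref{eq:compare}. The first term on the right of \eqref{eq:split} is thus
\[
\lesssim\frac D\xi\sqrt{\frac{m\xi n}{D}\,\calE_N(h)}=\sqrt{\frac{Dm}{\xi}\,n\,\calE_N(h)}.
\]
Lemma~\ref{lem:cut} and $k\ge\xi n/(SD)$ give $\spn(h)^2\le4S^2D\,\calE_N(h)/(\xi n)$. So the second term is $\lesssim\sqrt{\xi S^2D\,n\,\calE_N(h)}$. This proves (P3). The failure probabilities add up to $(S+4)\delta'$.\qed

\subsection{Proof of Lemma~\ref{lem:policy}}
Let $N=N^u$, $\pi=\pi^u$ and $q=q^\pi$, and let $\mu$ be the state marginal of $q$. The vector $N$ satisfies (P1), and it satisfies (P2) for $\lambda=\lfloor u\rfloor\xi$, because these properties are linear in $N$. It satisfies (P3) because the left side is linear in $N$ and the right side is concave. By Theorem~\ref{thm:stable}, $P_\pi$ is irreducible and
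\begin{equation}\label{eq:ratio}
\frac{N}{2e^2n}\le q\le\frac{e^2N}{n}\qquad\text{coordinatewise.}
\end{equation}

\noindent\emph{First statement.}
Since $\Delta_\lambda\ge0$, we have $\Delta_\lambda^\top q\le e^2\Delta_\lambda^\top N/n\lesssim\xi$. Now apply \eqref{eq:gap}.

\medskip\noindent\emph{Second statement.}
By stationarity, for every $h$ and every constant $c$,
\begin{equation}\label{eq:dirichlet}
\calE_q(h)=2\sum_x\mu(x)\big(h(x)-c\big)\big(h-P_\pi h\big)(x).
\end{equation}
We use this for two kinds of functions. The first is the bias of $g$, which solves $h-P_\pi h=g_\pi-J_g^\pi$ with $g_\pi(s)=\sum_a\pi(a|s)g(s,a)$. The second is the expected hitting time of a state $y$, which vanishes at $y$ and satisfies $h-P_\pi h=1$ elsewhere. In both cases, taking $c=\min h$ gives $\calE_q(h)\le2\spn(h)$. By \eqref{eq:ratio}, the flow of $q$ across each cut is at least $\xi/(8e^2SD)$. So Lemma~\ref{lem:cut} gives, in both cases,
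\begin{equation}\label{eq:span}
\spn(h)\le16e^2S^2D/\xi\lesssim\xi n.
\end{equation}

From now on let $h$ be the bias. By \eqref{eq:dirichlet}, \eqref{eq:ratio} and (P3),
\[
\calE_q(h)\le2\sum_x\mu(x)|h(x)-h(s_1)|\lesssim\sqrt{\tau\,\calE_N(h)/n}\lesssim\sqrt{\tau\,\calE_q(h)}.
\]
Therefore $\calE_q(h)\lesssim\tau\le\xi^2n$.

Suppose first that a block starts from $\mu$. The variables $Y_t=g(s_t,a_t)-J_g^\pi+h(s_{t+1})-h(s_t)$ are martingale differences with $\bbE Y_t^2\le2+2\calE_q(h)\lesssim\tau$. The block average $\bar g$ thus satisfies
\[
\bbE|\bar g-J_g^\pi|\lesssim\sqrt{\tau/n}+\spn(h)/n\lesssim\xi.
\]
For an arbitrary start, draw $X\sim\mu$ independently, for the analysis only. Let $T_X$ be the number of steps the chain takes to reach $X$. After these steps the chain is stationary. Shifting the block by $T_X$ changes the sum of $g$ by at most $T_X$, and $\bbE T_X\lesssim\xi n$ by \eqref{eq:span}. So $\bbE|\bar g-J_g^\pi|\lesssim\xi$ from every start.

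By Markov's inequality, for a suitable $\zeta\lesssim\xi$, each block has error at most $\zeta$ with conditional probability at least $3/4$. By the Azuma--Hoeffding inequality, the median of $R$ blocks has error above $\zeta$ with probability at most $e^{-R/8}\le\delta'$.

\medskip\noindent\emph{Third statement.}
Let primes denote the objects associated with $u'$. The points $u$ and $u'$ lie in a common interval $[j,j+1]$, so $\|N'-N\|_1\le4$. Also,
\[
N'(s)\,\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1\le2\sum_a|N'(s,a)-N(s,a)|.
\]
The performance difference identity reads
\[
J_g^{\pi'}-J_g^\pi=\sum_s\mu'(s)\sum_a\big(\pi'(a|s)-\pi(a|s)\big)\big(g+Ph\big)(s,a).
\]
By \eqref{eq:ratio} for $N'$ and by \eqref{eq:span}, its absolute value is at most $8e^2(1+\spn(h))/n\lesssim\xi$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
The loop has at most $\lceil\log_2(Mn)\rceil$ rounds. Each round makes one call of \textsc{Evaluate} and at most two calls of \textsc{Collect}. The trajectory therefore has length $O(L^2n)$, which is the stated bound. The total failure probability is $O(S\log(Mn))\,\delta'\le\delta$. Assume that no failure occurs, and recall that $\zeta\le\eps/8$.

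If the algorithm stops in Line~\ref{line:first}, then $J_g^{\pi^0}\ge b-\eps/2-\zeta$. Lemma~\ref{lem:policy}(1) with $\lambda=0$ gives $J_r^{\pi^0}\ge J^*-\zeta$. So $\pi^0$ is an $\eps$-solution.

Otherwise, at termination,
\[
J_g^{\pi^{u_-}}\le b-\eps/2+\zeta,\qquad J_g^{\pi^{u_+}}\ge b-\eps/2-\zeta.
\]
For points that were evaluated, these follow from Lemma~\ref{lem:policy}(2). If $u_+=M$, the second follows from Lemma~\ref{lem:policy}(1) with $\lambda=1$. By Lemma~\ref{lem:policy}(3), the output $\pi=\pi^{u_+}$ satisfies
\[
b-\eps\le J_g^\pi\le b-\eps/2+2\zeta\le b-2\zeta.
\]
With $\lambda=\lfloor u_+\rfloor\xi$, Lemma~\ref{lem:policy}(1) now gives
\[
(1-\lambda)(J_r^\pi-J^*)\ge-\zeta+2\lambda\zeta=-(1-\lambda)\zeta+\lambda\zeta.
\]
This excludes $\lambda=1$. Dividing by $1-\lambda$ yields $J_r^\pi\ge J^*-\zeta$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $\beta=150\eps\le3/4$. For each statement we construct two models, indexed by $i\in\{0,1\}$. They differ only at one state--action pair, where a jump has probability $p_0=p$ or $p_1=(1+\beta)p\le1/2$. We show that no allowed output is an $\eps$-solution in both. The divergence of one sample at that pair is at most
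\[
\frac{(p_1-p)^2}{p_1(1-p_1)}\le2\beta^2p.
\]
Apply Lemma~\ref{lem:kl} to the event that the output is an $\eps$-solution in model $0$. The expected number of samples in model $0$ is then at least
\begin{equation}\label{eq:lb}
\frac1{2\beta^2p}\log\frac1{2.4\delta}.
\end{equation}

\paragraph{Stationary policies}
Let $\ell=\min\{S-1,\lfloor D\rfloor\}\ge m/2$, $\nu=\ell/D$ and $p=\eps/(D\ell)$. The states are $0,\dots,\ell$, the initial state is $0$, and $b=1/2$. The actions are $\mathsf L$ and $\mathsf R$.
\begin{itemize}
\item The pair $(0,\mathsf L)$ has $(r,g)=(0,1)$ and jumps to $\ell$ with probability $p$.
\item The pair $(\ell,\mathsf R)$ has $(r,g)=(1,0)$ and jumps to $0$ with probability $p_i$.
\item Every other pair has $r=g=0$ and moves one step left or right, according to the action, with probability $\nu$.
\end{itemize}
With the remaining probability the state is unchanged. The diameter is at most $\ell/\nu=D$. Always playing $\mathsf L$ gives $J_g=1/(1+pD)\ge3/4$, so $1/4$ is a Slater constant.

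\medskip\noindent\emph{Step 1: The optimal value.}
Let $F=(p_i-p)/(2(1+p_iD))$. Place mass $1/2$ on $(0,\mathsf L)$, mass $1/2-FD$ on $(\ell,\mathsf R)$, and mass $F/\nu$ on each $(j,\mathsf R)$ with $j<\ell$. This is a feasible point of $\calP$, because $p_i(1/2-FD)=p/2+F$. Since $FD\le\eps$, Lemma~\ref{lem:yu} gives $J^*\ge1/2-\eps$ in both models.

Suppose that a stationary $\pi$ is an $\eps$-solution in both. Let $q_i$ be its occupation measure in model $i$, and put $x_i=q_i(0,\mathsf L)$ and $y_i=q_i(\ell,\mathsf R)$. Then $x_i\ge1/2-\eps$ and $y_i\ge1/2-2\eps$, and all other pairs have total mass at most $3\eps$. Consequently,
\begin{equation}\label{eq:odds}
\frac{x_1/y_1}{x_0/y_0}\le\frac{(1+4\eps)(1+2\eps)}{(1-4\eps)(1-2\eps)}\le1+13\eps.
\end{equation}

\noindent\emph{Step 2: Balance of passages.}
The states $0$ and $\ell$ are recurrent and communicate under $\pi$. Starting from $j$, let $e_j$ be the probability of hitting $0$ before $\ell$, and let $\bar e_j$ be the probability of hitting $\ell$ before $0$. These numbers do not depend on $i$, and neither do
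\[
a=\frac{\pi(\mathsf R|0)\,\nu\,\bar e_1}{\pi(\mathsf L|0)},\qquad c=\frac{\pi(\mathsf L|\ell)\,\nu\,e_{\ell-1}}{\pi(\mathsf R|\ell)}.
\]
Passages from $0$ to $\ell$ alternate with passages from $\ell$ to $0$. Their long-run rates are therefore equal:
\begin{equation}\label{eq:passages}
x_i(p+a)=y_i(p_i+c).
\end{equation}

\noindent\emph{Step 3: Passages along the path are rare.}
Work in model $0$. For $1\le j\le\ell$, let $F_j^-=\nu q_0(j,\mathsf L)$ and $F_j^+=\nu q_0(j-1,\mathsf R)$. Balance across the $j$th edge gives $F_j^--F_j^+=\psi$, where $\psi=p(x_0-y_0)$ and $|\psi|\le p$. The function $e$ is harmonic at $0<j<\ell$, so
\[
F_j^-(e_{j-1}-e_j)=F_{j+1}^+(e_j-e_{j+1}).
\]
It follows that $R=F_j^-(e_{j-1}-e_j)+\psi e_j$ does not depend on $j$. Taking $j=\ell$ shows that $R=y_0c$.

If $R>p$, then $F_j^-(e_{j-1}-e_j)\ge R-p>0$ for all $j$. Since $e_0-e_\ell=1$, the Cauchy--Schwarz inequality gives
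\[
\ell\sqrt{R-p}\le\Big(\sum_jF_j^-\Big)^{1/2}\Big(\sum_j(e_{j-1}-e_j)\Big)^{1/2}\le\sqrt{3\eps\nu}.
\]
In all cases $R\le p+3\eps\nu/\ell^2=4p$, and so $c\le4p/y_0\le9p$. By \eqref{eq:passages},
\[
\frac{x_1/y_1}{x_0/y_0}=\frac{p_1+c}{p+c}\ge1+\frac\beta{10}=1+15\eps.
\]
This contradicts \eqref{eq:odds}. Substituting $p=\eps/(D\ell)$ into \eqref{eq:lb} proves the first statement.

\paragraph{Mixtures}
Let $\nu=2/D$ and $p=50\eps\nu\le\nu/4$. The states are $0,1,2$, the initial state is $0$, and $b=1/4$. The actions are $\mathsf{work}$ and $\mathsf{move}$.
\begin{itemize}
\item The pair $(0,\mathsf{work})$ has $(r,g)=(0,1)$ and jumps to $1$ with probability $p$.
\item The pair $(1,\mathsf{work})$ has $(r,g)=(1,0)$ and jumps to $0$ with probability $p_i$.
\item The pair $(2,\mathsf{work})$ has $(r,g)=(1,0)$ and stays at $2$.
\item The action $\mathsf{move}$ has $r=g=0$ and takes $j$ to $j+1\bmod3$ with probability $\nu$.
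\end{itemize}
With the remaining probability the state is unchanged. The diameter is at most $2/\nu=D$. Always working gives $J_g\ge1/2$, so $1/4$ is a Slater constant.

Since $r+g\le1$, we have $J^*\le3/4$. Place mass $1/4$ on $(0,\mathsf{work})$, mass $p/(4p_i)$ on $(1,\mathsf{work})$, and the rest on $(2,\mathsf{work})$. This is a feasible point of $\calP$, so $J^*=3/4$ by Lemma~\ref{lem:yu}. Hence every $\eps$-solution has $|J_g-1/4|\le\eps$ and uses $\mathsf{move}$ with frequency at most $2\eps$.

\medskip\noindent\emph{Step 1: One component.}
Fix a stationary $\pi$. Let $G_i$ be its constraint gain in model $i$, and let $z$ be its frequency of $\mathsf{move}$ in model $0$. We claim that, for some $\omega\in[0,1]$,
\begin{equation}\label{eq:component}
G_1-G_0\ge\frac\beta2(\omega G_0)^2,\qquad \omega G_0\ge G_0-\frac{z}{50\eps}.
\end{equation}
Let $w_j=\pi(\mathsf{work}|j)$, and put $\alpha=w_0p+(1-w_0)\nu\ge p$, $c=(1-w_1)\nu$ and $d=(1-w_2)\nu$. If $c>0$ and $d=0$, the chain is absorbed at $2$. Then $G_0=G_1=0$ and \eqref{eq:component} holds with $\omega=0$.

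Otherwise, divide time into cycles that begin on entering state $0$. A cycle spends expected time $1/\alpha$ at $0$ and expected time $(1+c/d)/(w_1p_i+c)$ elsewhere, where $c/d$ is read as $0$ if $c=0$. Let $\mu_i$ be the frequency of state $0$ in model $i$, so that $G_i=w_0\mu_i$. Put $\omega=w_1p/(w_1p+c)$. Passing from model $0$ to model $1$ multiplies the odds $\mu_i/(1-\mu_i)$ by $1+\beta\omega$. Therefore
\[
\mu_1-\mu_0=\frac{\beta\omega\mu_0(1-\mu_0)}{1+\beta\omega\mu_0}\ge\frac\beta2\,\omega\mu_0(1-\mu_0).
\]
In model $0$, cycles occur at rate $\alpha\mu_0$, and a fraction $\omega$ of them leave state $1$ by the jump. Writing $q_0$ for the occupation measure in model $0$, we get
\[
p\,q_0(1,\mathsf{work})=\omega\alpha\mu_0,\qquad \nu\,q_0(1,\mathsf{move})=(1-\omega)\alpha\mu_0.
\]
The first identity gives $1-\mu_0\ge\omega\mu_0$. Together with $w_0\ge w_0^2$, this yields the first part of \eqref{eq:component}. The second gives $(1-\omega)G_0\le(1-\omega)\mu_0\le\nu z/p=z/(50\eps)$, which is the second part.

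\medskip\noindent\emph{Step 2: Averaging.}
Suppose that a mixture is an $\eps$-solution in both models. Averaging \eqref{eq:component} over its components gives
\[
\bbE[\omega G_0]\ge\frac14-\eps-\frac1{25}\ge\frac15.
\]
By Jensen's inequality, $\bbE G_1-\bbE G_0\ge\beta/50=3\eps$. But both averages lie within $\eps$ of $1/4$, a contradiction. Substituting $p=100\eps/D$ into \eqref{eq:lb} proves the second statement.\qed

\section{Auxiliary lemmas}
In Lemmas~\ref{lem:regret} and~\ref{lem:ssp}, $\bigO$ hides powers of logarithms of the displayed parameters and of $1/\delta'$.

\begin{lemma}[\citealp{puterman,bt}]\label{lem:bellman}
In an MDP with diameter at most $D$ and rewards $f\in[0,1]$, the optimal gain is the constant $\rho=\max_{q\in\calP}f^\top q$. The optimal bias can be shifted to a function $v:\calS\to[0,D]$ with $\rho+v(s)=\max_a(f+Pv)(s,a)$. Consequently, for every discount $\alpha\in(0,1)$, the optimal discounted value is within $D$ of $\rho/(1-\alpha)$.
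\end{lemma}
The last statement holds because $\rho/(1-\alpha)+v$ is a supersolution of the discounted Bellman equation and $\rho/(1-\alpha)+v-D$ is a subsolution.

\begin{lemma}[\citealp{zzc}, Sections 3.2 and 3.4]\label{lem:regret}
In an MDP with diameter at most $D$ and known rewards $f\in[0,1]$, run the algorithm FOCUS for $n$ steps with discount $1-1/n$ and clipping parameter $2D$. From any initial state, with probability at least $1-\delta'$,
\[
\sum_{t=1}^n\big(\rho-f(s_t,a_t)\big)\le\bigO\big(\sqrt{SADn}+S^2AD\big).
\]
\end{lemma}

\begin{lemma}[\citealp{ebssp}, the case of positive costs]\label{lem:ssp}
Consider a stochastic shortest path problem with $S'$ states, $A$ actions and unit costs. Suppose that a bound $B\ge1$ on the optimal expected time to the goal from every state is known. With probability at least $1-\delta'$, the algorithm EB-SSP completes $K$ episodes in a number of steps at most
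\[
KB+\bigO\big(B\sqrt{S'AK}+BS'^2A\big)=\bigO\big(B(K+S'^2A)\big).
\]
\end{lemma}

\begin{lemma}[\citealp{zc}, Theorem 1]\label{lem:zc}
Consider a weakly communicating MDP with rewards in $[0,1]$, discount $\alpha$ and optimal bias span $H\le1/(1-\alpha)$, and let $0<\eps'\le H$. There are an absolute constant $C$ and an algorithm with the following property. Given at least
\[
\frac{CH}{(1-\alpha)^2\eps'^2}\log\frac{SA}{(1-\alpha)\eps'\delta'}
\]
independent samples from each pair, it returns a deterministic stationary policy whose discounted value is within $\eps'$ of optimal at every state, with probability at least $1-\delta'$.
\end{lemma}

\begin{lemma}[\citealp{kcg}, Lemma 1]\label{lem:kl}
Let two models differ only in the transition law of one pair, with mutually absolutely continuous laws $P_0$ and $P_1$ there. Suppose that an event determined when the algorithm stops has probability at least $1-\delta$ in model $0$ and at most $\delta$ in model $1$, where $\delta<1/2$. Then the expected number of samples of that pair in model $0$ is at least $\log(1/(2.4\delta))/\mathrm{KL}(P_0\|P_1)$.
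\end{lemma}

\end{document}
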